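# The Lanczos plateau and descent in local spin systems with arbitrarily weak disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite many-body system, the Lanczos coefficients $b_n$ of a local operator are expected to rise, level off, and then descend slowly to zero. We establish the last two stages for a single-site Pauli operator on a periodic lattice of $S=L^d$ qubits. The Hamiltonian has finite range, contains the mixed-field Ising terms, and carries independent uniform disorder of any fixed width in every coupling. As $S\to\infty$, with probability tending to one: (1) For $e^{S^\epsilon}\le n\le 4^{(1-\epsilon)S}$, the coefficients are given in mean square by a Legendre transform of the free energy. For the Ising model with couplings of fixed signs, this holds already from $n=S^{1+\epsilon}$. While $\log n=o(S)$, their value is $(E_{\max}-E_{\min})/2$, the random matrix plateau that Tang proposed as a bound. (2) For $n$ of order $4^S$, they equal $\sqrt{\log(4^S/n)}$ times the root mean square energy, again in mean square. Neither result assumes thermalization or level repulsion. (3) For the same Ising model at infinite temperature, suppose also that the infinite-volume spectral measure has a density bounded below by $e^{-C(1+|\omega|)^\kappa}$. Then Krylov complexity is asymptotic to $(E_{\max}-E_{\min})\,t$ for $S^\epsilon\le t\le L^{1-\epsilon}$. Under this assumption, which we do not prove, the growth is faster than in random matrix theory, contrary to Tang's conjecture on the speed.

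## 1 Introduction

The Lanczos algorithm turns the Heisenberg evolution of an operator into the motion of a particle on a chain with hopping amplitudes $b_n$. The mean position of the particle is the Krylov complexity $\mathcal K(t)$ [2]. Unlike operator size, it can keep growing long after it reaches the number $S$ of degrees of freedom. This later growth is controlled by the coefficients with $n\gg S$.

**Behaviour of Lanczos coefficients in finite local systems.** Heuristic arguments and numerics [1–5] suggest three stages.

1. *Ascent.* The $b_n$ grow almost linearly until $n$ is of order $S$, up to logarithms.
2. *Plateau.* They stay near an extensive constant, and $\mathcal K(t)$ grows linearly.
3. *Descent.* They decrease to zero over exponentially many steps.

**Motivation of our work.** Tang [1] computed the plateau in random matrix theory (RMT). Its height is $W/2$, where $W=E_{\max}-E_{\min}$ is the bandwidth. He found numerically that the coefficients of small chaotic local systems lie somewhat below this value. He conjectured that RMT bounds both their plateau, up to fluctuations, and their speed of complexity growth after scrambling.

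This raises the question of what the plateau of a local Hamiltonian actually is. Locality makes transitions at extensive frequencies exponentially weak, and they can be absent altogether. In the transverse-field Ising chain, the transverse spin is a fermion bilinear, and its $b_n$ stay bounded as $S\to\infty$. To reach $W/2$, a single-site operator must connect states near the bottom of the spectrum to states near the top. It must also do so at many well-separated frequencies. We show that arbitrarily weak disorder in an interacting model ensures both properties.

**Main results and structure of the paper.** Place $S=L^d$ qubits on the torus $(\mathbb Z/L)^d$, and put $N=2^S$. Let

$$H=\sum_P J_P\,P. \tag{1.1}$$

Here $P$ runs over a fixed translation-invariant family of distinct non-identity Pauli strings of bounded diameter. The family contains every $X_x$, $Z_x$ and nearest-neighbour $X_xX_y$. The $J_P$ are independent, and each is uniform on an interval of length $\delta>0$ inside $[-1,1]$. The width $\delta$ is fixed but arbitrarily small. By the *Ising model* we mean the special case

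$$H=\sum_{\langle xy\rangle}J_{xy}X_xX_y+\sum_x(h_xX_x-g_xZ_x), \tag{1.2}$$

with the intervals for $J,h,g$ inside $[\delta,1]$. Other uniform choices of signs, including that of [1], reduce to this one by global spin flips and $H\to-H$. The initial operator $O$ is $X_0$, $Y_0$ or $Z_0$. At inverse temperature $\beta$ we use the Wightman inner product.

For $1\le n\le N^2$ define

$$\Omega(n)=\inf_{\theta>0}\frac{\log\operatorname{tr}e^{\theta H}+\log\operatorname{tr}e^{-\theta H}-\log n}{\theta}. \tag{1.3}$$

If the infimum is attained at $\theta$, consider the Gibbs states at inverse temperatures $\pm\theta$. Then $\Omega(n)$ is the difference of their energies, and $\log n$ is the sum of their entropies.

**Theorem 1 (plateau and descent).** *Fix $\epsilon>0$ and $\beta\ge0$. Let $n_0=\exp(S^\epsilon)$ for the model (1.1), and $n_0=S^{1+\epsilon}$ for the Ising model. There is $c>0$ such that, for large $S$, with probability at least $1-e^{-c\log^2S}$,*

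$$\frac1n\sum_{j=1}^n\left(\frac{2b_j}{\Omega(n)}-1\right)^2\le S^{-c}\qquad\text{for all } n_0\le n\le4^{(1-\epsilon)S}. \tag{1.4}$$

In this range $0\le W-\Omega(n)\le C\log n$, while $W$ is of order $S$. So the plateau has asymptotically the RMT height $W/2$, and it lasts as long as $\log n=o(S)$. On the scale $\log n\sim S$, the coefficients follow a curve fixed by equilibrium thermodynamics. The next result describes them on the scale of the whole chain.

**Theorem 2 (end of the descent).** *Fix $\beta\ge0$, and let $s^2=N^{-1}\operatorname{tr}H^2$. For the model (1.1), as $S\to\infty$,*

$$\frac1{N^2}\sum_{j=1}^{N^2}\left(\frac{b_j}{s}-\sqrt{\log\frac{N^2}{j}}\right)^2\longrightarrow0\quad\text{in probability.} \tag{1.5}$$

For the speed we need an assumption that expresses chaos. Sample the couplings on $\mathbb Z^d$, and let each torus use those of a box centred at the origin. Let $\mu_\infty$ be the spectral measure of the infinite-volume autocorrelation function of $O$ at $\beta=0$.

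**Theorem 3 (speed).** *For the Ising model at $\beta=0$, the following implication holds almost surely. Suppose that, for some $C$ and $\kappa$,*

$$d\mu_\infty=\Phi(\omega)\,d\omega,\qquad \Phi(\omega)\ge e^{-C(1+|\omega|)^\kappa}\ \text{ a.e.} \tag{1.6}$$

*Then, for every $\epsilon>0$, $\mathcal K(t)/(Wt)\to1$ uniformly for $S^\epsilon\le t\le L^{1-\epsilon}$.*

*In contrast, the large $N$ Gaussian unitary ensemble (GUE) at $\beta=0$ has $\limsup_{t\to\infty}\mathcal K(t)/(Wt)\le\sqrt{7/8}$.*

For $X_0$ or $Z_0$ in a thermalizing system, one expects a positive spectral function with nearly exponential tails [2]. Condition (1.6) asks for less. Wherever it holds, the conjecture of [1] on the speed is false. Here, as in [1], the scrambling time is the time at which $\mathcal K$ reaches order $S$. The window in Theorem 3 lies after it, but ends before the light cone wraps around the torus.

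The proofs use the fact that Hankel determinants of the spectral measure are analytic in the couplings. By changing a small fraction of the couplings, we turn the system into a chain of very weakly linked blocks, whose transition amplitudes factorize. An inequality for analytic functions then carries a lower bound from this special point to typical couplings.

Section 2 fixes notation and gives the upper bounds. Sections 3, 4 and 5 prove Theorems 1, 2 and 3.

**Related works.** Barbón, Rabinovici, Shir and Sinha [3] argued from eigenstate thermalization for a plateau of extensive height. The descent was observed numerically in [4]. The profile (1.5) is what the continuum ansatz of [5–7] gives for a Gaussian density of states, and such densities are known for spin chains [11]. Chakraborty [8] obtained the speed $\int\Phi(\omega)\sqrt{\omega_0^2-\omega^2}\,d\omega$ for a smooth spectral function filling $[-\omega_0,\omega_0]$. This predicts Theorem 3 if the discrete spectrum can be treated as a smooth band with $\omega_0=W$. We know of no earlier proof of the plateau or the descent for generic interacting lattice Hamiltonians.

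We use several existing ideas. The positivity of the Ising Liouvillian is due to Cao [9], who used it to bound moments in infinite volume. Generic non-degeneracy of energy gaps was proved by Huang [10]; we need a version that includes matrix elements. Lemma 6 uses the ray argument of Brudnyi and Ganzburg [12]. The passage from geometric means to mean squares is modelled on [15]. The last steps of Section 4 follow the potential theory of discrete orthogonal polynomials [13, 14], in which separation of the nodes is a hypothesis.

## 2 Review of Krylov complexity and upper bounds

Let $(A|B)=N^{-1}\operatorname{tr}A^\dagger B$, $\mathcal L=[H,\cdot]$ and $\omega_{ab}=E_a-E_b$. The spectral measure of $O$ is

$$\mu=N^{-1}\sum_{a,b}|O_{ab}|^2\,\delta_{\omega_{ab}}.$$

It is an even probability measure on $[-W,W]$. The Wightman product $\operatorname{tr}[e^{-\beta H/2}A^\dagger e^{-\beta H/2}B]$ multiplies its terms by $e^{-\beta(E_a+E_b)/2}$. After normalization this gives an even measure

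$$\mu_\beta\ge e^{-\beta W}\mu. \tag{2.1}$$

The Krylov basis is $p_n(\mathcal L)O$, where $p_n$ are the orthonormal polynomials of $\mu_\beta$. In this basis $\mathcal L$ is a tridiagonal matrix $\mathsf L$ with zero diagonal and off-diagonal entries $b_n\le W$. We set $b_n=0$ after the algorithm terminates. The wavefunction and the complexity are

$$\varphi_n(t)=\int p_n(\omega)e^{it\omega}d\mu_\beta,\qquad \mathcal K(t)=\sum_n n|\varphi_n(t)|^2.$$

We recall some classical facts [16, 17]. For a measure $\nu=\sum w_i\delta_{x_i}$, let $h_j$ be the minimum of $\int|q|^2d\nu$ over monic $q$ of degree $j$. For $\nu=\mu_\beta$ we have $h_n=(b_1\cdots b_n)^2$. Heine's formula states that

$$h_0\cdots h_{k-1}=\det\Big[\int x^{i+j}d\nu\Big]_{0\le i,j<k}=\sum_{|I|=k}\ \prod_{i\in I}w_i\prod_{i\ne j\in I}|x_i-x_j|. \tag{2.2}$$

A polynomial $p$ of degree $n\ge1$ obeys three inequalities.

- *Chebyshev.* If $p$ is monic, then $\max_I|p|\ge(|I|/4)^n$ on every interval $I$.
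- *Pólya.* If $p$ is monic, the set of real points where $|p|\le r^n$ has length at most $4r$.
- *Bernstein.* Write $z=\Omega\cosh(g+i\phi)$ with $g=g_\Omega(z)\ge0$. Then $|p(z)|\le e^{ng}\max_{[-\Omega,\Omega]}|p|$.

If $z$ is at distance $r$ from $[-\Omega,\Omega]$, then $\operatorname{arsinh}(r/\Omega)\le g_\Omega(z)\le C\sqrt{r/\Omega}$.

Throughout, $S$ is large. The constants $c,C>0$ do not depend on $S$ and may change from line to line. "With high probability" means with probability at least $1-e^{-c\log^2S}$.

Clearly $W\le CS$. For a lower bound, choose $cS$ sites such that no string meets two of them. States polarized along $\pm Z$ on these sites and maximally mixed elsewhere show that $W\ge2\sum_x|J_{Z_x}|$, the sum being over the chosen sites. By Hoeffding's inequality, $W\ge cS$ with high probability, and we assume this from now on.

Put $\Psi(\theta)=\log\sum_{a,b}e^{\theta\omega_{ab}}$, so that $\Omega(n)=\inf_\theta(\Psi(\theta)-\log n)/\theta$. Markov's inequality gives

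$$\#\{(a,b):\omega_{ab}>\Omega(n)\}<n. \tag{2.3}$$

As an infimum of affine functions, $\Omega$ is concave in $\log n$. It decreases from $\Omega(1)=W$ to $\Omega(N^2)=0$. Hence

$$\Omega(n)\ge cS,\qquad|\Omega(n)-\Omega(n')|\le C|\log(n/n')|\qquad\text{for }n,n'\le4^{(1-\epsilon/2)S}. \tag{2.4}$$

**Proposition 4.** *(a) For every Hamiltonian and Hermitian initial operator, and positive integers with $\ell^2\le n\le N^2$,*

$$\frac1n\sum_{j\le n}b_j\le\frac12\,\Omega(n/\ell^2)+\frac{4W}{\ell}.$$

*(b) If $cS\le W\le CS$, then $\mathcal K(t)\le(1+o(1))\,\Omega(t)\,t$ uniformly for $S^\epsilon\le t\le4^{(1-\epsilon)S}$.*

*Proof.* (a) Take $q=\lfloor(n+1)/\ell\rfloor$ consecutive runs of $\ell$ sites in $\{0,\dots,n\}$, and the constant unit vector on each run. The expectations of $\mathsf L$ in these vectors add up to $2/\ell$ times the sum of the $b_j$ inside the runs. This is at most the sum of the $q$ largest eigenvalues of $\mathsf L$. By (2.3), that sum is at most $q\,\Omega(n/\ell^2)+Wn/\ell^2$. The remaining coefficients number at most $q+\ell$, and each is at most $W$.

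(b) Put $r=t/\log^2S$ and $\Omega_+=\Omega(r)=(1+o(1))\Omega(t)$. Let $q$ be the monic polynomial vanishing at the frequencies outside $[-\Omega_+,\Omega_+]$. Its degree is below $2r$. Interpolate $e^{it\omega}$ at the zeros of $q(\omega)T_n(\omega/\Omega_+)$, where $T_n$ is the Chebyshev polynomial. The error vanishes at the outlying frequencies. At the others it is

$$\frac1{2\pi i}\oint\frac{q(\omega)\,T_n(\omega/\Omega_+)}{q(z)\,T_n(z/\Omega_+)}\,\frac{e^{itz}\,dz}{z-\omega},$$

with the contour at distance one from $[-W,W]$. Therefore

$$\Big(\sum_{j\ge n+2r}|\varphi_j(t)|^2\Big)^{1/2}\le\frac{CW(2W)^{2r}e^t}{\sinh\big(n\operatorname{arsinh}(1/\Omega_+)\big)}.$$

The numerator is $e^{(1+o(1))t}$. Summing these tails over $n$, and bounding the early ones by one, gives (b). ∎

## 3 Large $S$ limit of the Lanczos coefficients

We need a matching lower bound on $b_1\cdots b_n$. It will come from the following local property of $\mu$. Call an interval $I$ *$k$-rich* if

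$$\int_I|q|^2d\mu\ge e^{-k\log^4S}\quad\text{for every monic }q\text{ with }\deg q\le k. \tag{3.1}$$

### 3.1 Changing a few couplings

**Lemma 5.** *Let $f$ be holomorphic near $|\zeta|\le4$, with $|f|\le1$ on that disc and $|f(0)|\ge e^{-\sigma}$. There is a monic $q$ of degree at most $2\sigma$ such that $|f|\ge e^{-C\sigma}|q|$ on $|\zeta|\le1$.*

*Proof.* By Jensen's formula, $f$ has at most $\sigma/\log2$ zeros $\zeta_j$ in $|\zeta|\le2$. Divide $f$ by the Blaschke factors $4(\zeta-\zeta_j)/(16-\bar\zeta_j\zeta)$. The quotient is bounded by one and has no zeros in $|\zeta|\le2$. By Harnack's inequality, its modulus is at least $e^{-3\sigma}$ on $|\zeta|\le1$. Take $q=\prod(\zeta-\zeta_j)$. ∎

Suppose that $[y-r,y+r]$ is $k$-rich, with $1\le r\le CS$. Applying Lemma 5 to a multiple of $p(y+r\zeta)$ gives, for every polynomial $p$,

$$\max_{|z-y|\le4r}|p(z)|\le e^{k/2}|p(y)|\quad\Longrightarrow\quad|p(y)|\le e^{k\log^4S}\,\|p\|_{L^2(\mu)}. \tag{3.2}$$

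**Lemma 6.** *Let $J$ be uniform on a cube $Q\subset[-1,1]^M$ of side $\delta$. Let $F$ be entire on $\mathbb C^M$, with $|F|\le A$ on the polydisc of radius $9$. Suppose that $|F(z^*)|\ge Ae^{-\sigma}$ at some $z^*\in[-1,1]^M$. Then, with $C=C(\delta)$,*

$$\mathbb P\big(|F(J)|<Ae^{-C\sigma u}\big)\le4Me^{-u}\qquad(u\ge1).$$

*Proof.* Let $z_Q$ be the centre of $Q$. Apply Lemma 5 on the line $z^*+\zeta(z_Q-z^*)$. The points with $1-\delta/4\le\zeta\le1$ lie in $Q$. By Chebyshev's inequality, one of them, $z'$, has $|F(z')|\ge Ae^{-C\sigma}$.

Now write $J=z'+\zeta(z''-z')$ with $z''\in\partial Q$. Given $z''$, the variable $\zeta\in[0,1]$ has density $M\zeta^{M-1}\le M$. Apply Lemma 5 and Pólya's inequality on this line. ∎

**Lemma 7.** *Call $M$ of the couplings free, and fix all others. Let $|y|\le CS$ and $1\le M\le r_0\le CS$. Suppose that, for some values of the free couplings in $[-1,1]$, the measure $\mu$ has $2k$ atoms $\omega_i$ with*

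$$|\omega_i-y|\le r_0,\qquad\mu(\{\omega_i\})\ge e^{-k},\qquad\prod_{i\ne j}|\omega_i-\omega_j|\ge e^{-Ck^2}. \tag{3.3}$$

*Then, with high probability over the free couplings, the interval $|\omega-y|\le r_0\log^2S$ is $k'$-rich for all $k/2\le k'\le k$.*

*Proof.* For complex values $z$ of the free couplings, put $T=(\mathcal L_z-y)/r_0$ and

$$F(z)=\det\big[(O|T^{i+j}e^{-kT^2}O)\big]_{0\le i,j<2k}.$$

On the polydisc, $\|T\|\le CS$ and $\|\operatorname{Im}T\|\le18$. The Hermitian part of $T^2$ is $(\operatorname{Re}T)^2-(\operatorname{Im}T)^2$, so $\|e^{-kT^2}\|\le e^{Ck}$. Thus $|F|\le e^{Ck^2\log S}$.

At the special point, (2.2) and (3.3) give $F\ge e^{-Ck^2\log S}$. Lemma 6 with $u=\log^2S$ now gives $F(J)\ge e^{-Ck^2\log^3S}$ with high probability.

Write $F(J)=h_0\cdots h_{2k-1}$, for the measure $e^{-kx^2}d\mu$ in the variable $x=(\omega-y)/r_0$. We have $h_0\le1$ and $h_{j+1}\le(CS)^2h_j$. Hence $F(J)\le(CS)^{8k^2}h_j^{2k-j}$, and so $h_j\ge e^{-Ck\log^3S}$ for $j\le k$.

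Finally, let $q$ be monic in $x$, of degree at most $k$. Moving each zero to the nearest point of the interval $|x|\le\log^2S$ does not increase $|q|$ there. After this change, the region $|x|>\log^2S$ contributes at most $(CS)^{2k}e^{-k\log^4S}$ to $\int|q|^2e^{-kx^2}d\mu$, which is negligible. Since $r_0\ge1$, returning to the variable $\omega$ only improves the bound. ∎

### 3.2 A chain of weakly linked blocks

Let $\Lambda_1,\dots,\Lambda_m$ be disjoint sets of sites, with $V$ sites in total and with Hamiltonians $H_j$. Suppose that $B_1=O$ acts in $\Lambda_1$. Join consecutive blocks by Ising bonds $A_jB_{j+1}$, where $A_j$ acts in $\Lambda_j$ and $B_{j+1}$ in $\Lambda_{j+1}$:

$$H(\lambda)=\sum_jH_j+\lambda\sum_{j<m}A_jB_{j+1}.$$

For one block with operators $A,B$ and eigenstates $a,b$, define

$$f_{ab}(u)=\big\langle a\big|\,[A,(u+\omega_{ab}-\mathcal L)^{-1}B]\,\big|b\big\rangle=\sum_l\left(\frac{A_{al}B_{lb}}{u+\omega_{al}}-\frac{B_{al}A_{lb}}{u+\omega_{lb}}\right). \tag{3.4}$$

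For a single spin with $a\ne b$, this becomes

$$f_{ab}(u)=\frac{(A_{aa}-A_{bb})B_{ab}}{u}-\frac{(B_{aa}-B_{bb})A_{ab}}{u+\omega_{ab}}. \tag{3.5}$$

A *configuration* is a choice of a pair of eigenstates $a\ne b$ in each block. Let $\nu_j$ and $f^{(j)}$ be the corresponding frequency and function in block $j$. The configuration has frequency $\nu=\sum\nu_j$ and amplitude

$$\mathcal A=(B_m)_{ab}\prod_{j<m}f^{(j)}(\nu_{j+1}+\dots+\nu_m). \tag{3.6}$$

**Lemma 8.** *Let $0<\gamma\le1$. Suppose that $\nu$ is a simple eigenvalue of $\mathcal L(0)$, at distance at least $\gamma$ from the others, and that $|\mathcal A|\ge\gamma$. For $\lambda=2^{-V}(\gamma/8m)^{m+1}$, the spectral measure of $O$ has an atom of mass at least $\lambda^{2m}$ within $\gamma/4$ of $\nu$.*

*Proof.* For complex $|\lambda|\le\rho=\gamma/8m$, we have $\|\mathcal L(\lambda)-\mathcal L(0)\|\le\gamma/4$. The spectral projection $\Pi(\lambda)$ for the circle $|z-\nu|=\gamma/2$ is therefore analytic, has rank one, and has norm at most two. Let $G(\lambda)$ be the matrix element of $\Pi(\lambda)O$ between the two product states of the configuration. Then $|G|\le2^{1+V/2}$.

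Expand the resolvent in $\lambda$. A term acts as the identity on $\Lambda_m$, and so contributes nothing, unless it uses the bonds $1,\dots,m-1$ in this order. The lowest contribution has order $\lambda^{m-1}$ and consists of one term, with matrix element

$$\frac{(B_m)_{ab}}{z-\nu}\prod_{j<m}f^{(j)}(z-\nu_1-\dots-\nu_j).$$

The poles of the product belong to eigenoperators that are trivial on $\Lambda_m$, so they lie outside the circle. Taking the residue gives $G(\lambda)=\mathcal A\lambda^{m-1}+O(\lambda^m)$.

By Cauchy's estimates, the remainder is at most $2^{2+V/2}(\lambda/\rho)^m\le\gamma\lambda^{m-1}/2$ at the stated $\lambda$. The mass of the atom is $\|\Pi O\|^2\ge2^{-V}|G|^2\ge\lambda^{2m}$. ∎

### 3.3 A single block

**Lemma 9.** *On every connected set of sites there is a Hamiltonian of the form (1.2), with real couplings, such that:*

*(G1) $\omega_{ab}\ne\omega_{a'b'}$ whenever $a\ne b$ and $(a',b')\ne(a,b)$;*

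*(G2) $B_{ab}\ne0$ for all $a\ne b$ and every single-site Pauli matrix $B$.*

*Proof.* A single spin with $gh\ne0$ has both properties.

For a block with both properties, let $A=X_x$ and let $B$ be any single-site Pauli matrix. Then no $f_{ab}$ vanishes identically. Indeed, for $l\notin\{a,b\}$, its residue at $-\omega_{al}$ is $A_{al}B_{lb}\ne0$. If there is no such $l$, the block is a single spin and (3.5) has a pole at zero.

We now attach a new spin to such a block by a bond $\lambda AX$. Let the new fields $(g,h)$ vary near $(g_0,0)$, with $g_0$ so large that the spectrum at $\lambda=0$ is simple. The eigenvalues $E_{a\sigma}$, $\sigma=\pm$, and the eigenvectors are then analytic in $(\lambda,g,h)$. It suffices to show that none of the finitely many quantities in (G1) and (G2) vanishes identically.

Consider (G2) for the states $(a,\sigma)\ne(b,\sigma')$, with $B$ in the old block. If $\sigma=\sigma'$, the element is nonzero at $\lambda=0$. Otherwise, its first-order coefficient is $f_{ab}(\omega_{\sigma\sigma'})X_{\sigma\sigma'}$, which is not identically zero as the field varies.

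For $B$ on the new spin, take $h\ne0$ and exchange the roles of the two blocks. When $a\ne b$, the first-order coefficient is $f_{\sigma\sigma'}(\omega_{ab})A_{ab}$. Scaling the new field by $\tau$ replaces $f_{\sigma\sigma'}(u)$ by $\tau^{-1}f_{\sigma\sigma'}(u/\tau)$, so this coefficient is not identically zero either.

For (G1), the only forbidden equalities that hold identically at $\lambda=0$ are $\Delta_a=\Delta_b$ with $a\ne b$, where $\Delta_a=E_{a+}-E_{a-}$. If the old block is one spin, the first-order term $\lambda A_{aa}(X_{++}-X_{--})$ breaks this equality for $h\ne0$. Otherwise set $h=0$, and let $u$ be the splitting of the new spin. Then

$$\Delta_a=u+\lambda^2\sum_l|A_{al}|^2\left(\frac1{u+\omega_{al}}+\frac1{u-\omega_{al}}\right)+O(\lambda^3).$$

For $l\notin\{a,b\}$, the second-order coefficient has a pole at $u=\omega_{al}$. By (G1) for the old block, the coefficient for $\Delta_b$ does not. This completes the induction. ∎

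From now on, the Hamiltonian of a cube or box is the sum of the terms of (1.1) supported in it.

**Lemma 10.** *Consider a box, or the whole torus, with $v\ge\log S$ sites. Fix $u$ with $|u|\le CS$. With probability at least $1-e^{-S^2/2}$,*

$$|u+\omega_{ab}-\omega_{a'b'}|\ge\exp(-e^{Cv}),\qquad\sum_{a\ne b}\log\frac1{|B_{ab}|}\le C\,8^vS^3, \tag{3.7}$$

*for all pairs as in (G1) and all $B$ as in (G2).*

*Proof.* With the first product taken over the pairs in (G1), set

$$G_u=\prod(u+\omega_{ab}-\omega_{a'b'}),\qquad G_B=\prod_{a\ne b}\operatorname{tr}\big[\operatorname{adj}(E_a-H)\,B\,\operatorname{adj}(E_b-H)\,B\big].$$

Both are symmetric in the eigenvalues. They are therefore polynomials in $u$ and the couplings, with coefficients in $\mathbb Z[i]$. Their degrees $D$ are at most $16^v$ and $2\cdot8^v$, respectively. On the polydisc they are bounded by $(CS)^D$. If the spectrum is simple and $\chi$ is the characteristic polynomial, the factors of $G_B$ are $\chi'(E_a)\chi'(E_b)|B_{ab}|^2$.

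By Lemma 9, neither $G_0$ nor $G_B$ is the zero polynomial. Each is thus nonzero at some point $J^*$ with coordinates in $\{0,1/D,\dots,1\}$, and has modulus at least $D^{-D}$ there. The polynomial $\tau\mapsto G_u(\tau J^*)$ has leading coefficient $G_0(J^*)$. By Chebyshev's inequality, it reaches modulus $(4D)^{-D}$ on $[0,1]$.

Lemma 6 now shows that each of $|G_u|$ and $|G_B|$ is at least $e^{-CDS^3}$, with the stated probability. Each factor of $G_u$ is at most $CS$ in modulus, and $|\chi'(E_a)|\le(CS)^{2^v}$. This gives (3.7). ∎

These bounds are doubly exponential in $v$. For the Ising model, positivity gives much better bounds for the extreme transition.

**Lemma 11.** *Consider an Ising cube with $v$ sites that contains the origin. Its bandwidth $W_1$ is a simple eigenvalue of its Liouvillian, at distance at least $S^{-Cv}$ from the others. Let $A=X_x$ and $B=O$, and let $a,b$ be the highest and lowest states. Then $|f_{ab}(u)|\ge S^{-Cv}$ for $0<u\le1$.*

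*Proof.* Use the basis of strings with letters $1,X,Z,XZ$. A term $X_x$, $X_xX_y$ or $-Z_x$ either commutes with a basis string, or its commutator with that string is twice another basis string. So $\mathcal L$ is a symmetric matrix with nonnegative entries [9]. Its nonzero entries are at least $2\delta$.

The fields turn any non-identity letter into any other in at most two steps. A bond acting on $Z_x$ occupies an empty neighbouring site. Hence any two non-identity strings are joined, through the all-$X$ string, by a path of length at most $Cv$.

By the Perron–Frobenius theorem, $W_1$ is simple, and its unit eigenvector $\psi$ is positive on these strings. Some entry of $\psi$ is at least $2^{-v}$. Following a path from that entry and using the eigenvalue equation gives $\psi_P\ge2^{-v}(2\delta/W_1)^{Cv}\ge S^{-Cv}$ for every $P$.

Write a real traceless unit vector orthogonal to $\psi$ as $(\phi_P\psi_P)$. Then $\phi$ changes sign and $\max|\phi|\ge1$. The expectation of $W_1-\mathcal L$ in this vector is

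$$\tfrac12\sum_{P,Q}\mathcal L_{PQ}\,\psi_P\psi_Q(\phi_P-\phi_Q)^2\ge S^{-Cv},$$

because $|\phi_P-\phi_Q|\ge1/(Cv)$ across some edge. The identity has eigenvalue zero and $W_1\ge2\delta$, so this proves the gap bound.

Finally, $|f_{ab}(u)|=2^{v/2}\big|(\psi|[A,(W_1+u-\mathcal L)^{-1}O])\big|$. Up to a common phase, all terms of the Neumann series are nonnegative. Keep one path from $O$ to $Z_x$, and use $[X_x,Z_x]=2X_xZ_x$. ∎

### 3.4 Rich intervals throughout the band

Fix $0<\epsilon<1/(2d)$, and put $\alpha=\epsilon/(10d)$ and $R=(\log S)^{20/\alpha}$.

**Proposition 12.** *With high probability, the interval $|\omega-y|\le U^{1-\alpha}$ is $k$-rich for all of the following parameters:*

*(i) for the model (1.1): $U=S$, $\ \exp(S^\epsilon/2)\le k\le4^{(1-\epsilon)S}$ and $|y|\le\Omega(k)$;*

*(ii) for the Ising model: $R\le U\le CS$, $\ U^{1+3\epsilon}\le k\le\exp(U^\epsilon)$ and $|y|\le\min(W,CU)$.*

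*Proof.* Since $\mu$ is even, take $y\ge0$. Round $y$ down and $U$ up to integers, and round $k$ up to a power of two. This affects only constants.

We will verify (3.3) with $r_0=CU^{1-5\alpha}$, for which $r_0\log^2S=o(U^{1-\alpha})$. Only polynomially many choices of $y$, $k$, $r_0$ and the free set will occur. By a union bound, we may assume that the implication in Lemma 7 holds for all of them.

Put $m_0=\lceil2U^\epsilon\rceil=O(\sqrt L)$. Our chain consists of one or more cubes, followed by a *tail* of $m_0$ single sites on a line. A coupling is free if its string meets the chain but is not contained in one cube. At the special point all free couplings vanish, except for the links of the chain and the fields on the tail. The rest of the torus is then decoupled from the chain.

*Step 1: the cubes in case (i).* Let $\ell=\lfloor S^{5\alpha}\rfloor$, $v=\ell^d\le S^{\epsilon/2}$ and $M_0=S/\ell$. Let $L'$ be the largest multiple of $\ell$ not exceeding $L-m_0$. Tile $[0,L')^d$ by cubes of side $\ell$. Order them along a snake that starts at the origin and advances layer by layer in the first coordinate. The tail continues from the last cube in that direction. All but $CM_0$ sites and terms lie within single cubes.

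Apply Lemma 10 to each cube, conditionally on the others. Let $u$ run over the at most $16^S$ differences of frequencies of the other cubes. With high probability, the frequency of every configuration of the cubes is then simple and isolated by $\exp(-e^{Cv})$. All off-diagonal elements of single-site Pauli matrices obey the same lower bound.

We claim that at least $2k$ configurations have frequency within $CM_0$ of $y$. Let $\Psi_0(\theta)=\log\sum e^{\theta\nu}$, summed over configurations of the cubes. Dropping the pairs $a=b$ costs at most $\log2$ per cube, so $\Psi_0\ge\Psi-C(1+\theta)M_0$. By (2.4), $y\le\Omega(4ke^{CM_0})+C'M_0$. Together these give

$$\Psi_0(\theta)\ge\log(4k)+\theta(y-C''M_0)\qquad(\theta\ge0).$$

Put $y'=y-(C''+1)M_0$, and let $\theta\ge0$ minimize $\Psi_0(\theta)-\theta y'$. If $y'\le0$, then $\theta=0$. Give each configuration the probability $e^{\theta\nu-\Psi_0(\theta)}$. Under this law the cubes are independent, and $\nu$ has mean $\max(y',0)$ and variance at most $CSv=o(M_0^2)$. So at least half the probability lies within $M_0$ of the mean. Each configuration there has probability at most $e^{\theta(y'+M_0)-\Psi_0(\theta)}\le1/(4k)$. This proves the claim, and we retain these configurations.

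*Step 2: the cube in case (ii).* Let $W(\ell)$ be the bandwidth of $[0,\ell)^d$. Choose the largest $\ell\le L-m_0$ with $W(\ell)\le y$, or $\ell=1$ if there is none. Since $W(\ell)\ge2\delta\ell^d$, the volume $v=\ell^d$ is at most $CU$.

Comparing with the next cube, or with the torus if $\ell=L-m_0$, gives $|W(\ell)-y|\le Cm_0\ell^{d-1}\le r_0/2$. The number of free couplings obeys the same bound. We retain only the extreme transition of this cube, to which Lemma 11 applies.

*Step 3: the tail.* Give the $j$th tail spin the field $\tau3^{-j}(X+Z)/(2\sqrt2)$, with $\tau\in[\frac12,1]$. Its splitting is $\tau3^{-j}$. We use the $2^{m_0-1}$ configurations of the tail with frequencies

$$\xi=\tau\sum_{j\le m_0}\sigma_j3^{-j}\in(0,\tfrac12),\qquad\sigma_1=1,\quad\sigma_j=\pm1.$$

By (3.5), each non-final tail factor of (3.6) has modulus $|\nu_j|/|u(u+\nu_j)|\ge|\nu_j|$. The last factor has modulus $1/\sqrt2$. Their product is therefore at least $e^{-Cm_0^2}$ in modulus.

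Combine each retained configuration of the cubes with each $\xi$. Compare the result with another product of matrix units $|a\rangle\langle b|$ on the chain. If the two agree on the tail, their frequencies are separated by Step 1 or Step 2. Otherwise the difference of their frequencies is affine in $\tau$, with slope at least $3^{-m_0}$ in modulus, because balanced ternary expansions are unique. There are at most $e^{CV}$ such differences. We can thus choose $\tau$ so that all of them exceed $\gamma_0=e^{-C'V}$ in modulus.

In case (ii), Lemma 8 now applies with $\gamma=S^{-CU}$ and $m=m_0+1$. The atoms have mass at least $\exp(-Cm_0^2U\log S)\ge e^{-k}$.

In case (i), we must also bound the factors $f_{ab}$ of the cubes. Write $f_{ab}=g_1/g_2$, where $g_2$ is monic and has simple zeros at the distinct points $-\omega_{al}$ and $-\omega_{lb}$. Both polynomials have degree at most $2^{v+1}$. At $u_*=-\omega_{al}$ with $l\notin\{a,b\}$,

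$$|g_1(u_*)|=|A_{al}B_{lb}\,g_2'(u_*)|\ge\exp(-e^{Cv}).$$

The arguments $u$ of these factors in (3.6) are affine in $\tau$, with slope at least $1/6$. When choosing $\tau$, we can therefore also keep them at distance $\gamma_0$ from the zeros $\zeta$ of $g_1$. Then $|u-\zeta|\ge|u_*-\zeta|\,\gamma_0/(CS)$, and so $|f_{ab}(u)|\ge\exp(-e^{Cv})$. Lemma 8 applies with $\gamma=\exp(-e^{Cv})$. The masses are again at least $e^{-k}$, since $v=o(\log k)$.

*Step 4: the spacing.* In both cases we have at least $2k$ frequencies $\nu+\xi$, separated by $\gamma$, and $2^{m_0}\ge\log(1/\gamma)$. Values of $\xi$ in an interval of length $3^{-j}/2$ share their first $j$ signs. So, for $j\le m_0$, at most a fraction $2^{1-j}$ of our frequencies lie within $3^{-j}/4$ of any point. The mean of $\log^+(1/|\omega-\omega'|)$ over distinct pairs is therefore at most

$$C\sum_jj2^{-j}+C2^{-m_0}\log(1/\gamma)\le C.$$

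By averaging, some subset of $2k$ frequencies obeys the same bound. Lemma 8 uses one value of $\lambda$ for all of them and moves each by at most $\gamma/4$. This proves (3.3). ∎

### 3.5 Infinite and finite temperature

*Proof of Theorem 1.* Since $\epsilon$ is arbitrary, we may take it as in Section 3.4 and use $n_0=S^{1+4\epsilon}$ for the Ising model. Write $\Omega=\Omega(n)$.

Let $p$ be monic of degree $n$, and let $y$ maximize $|p|$ on $[-\Omega,\Omega]$. Then $|p(y)|\ge(\Omega/2)^n$. By Bernstein's inequality, the premise of (3.2) holds with $r=S^{1-\alpha}$ and $k=\lceil CnS^{-\alpha/2}\rceil$. Since $k\le n$, we have $|y|\le\Omega(k)$. Proposition 12 with $U=S$ therefore shows that $[y-r,y+r]$ is $k$-rich.

Using (3.2) and (2.1), and minimizing over $p$, we obtain

$$b_1\cdots b_n\ge(\Omega/2)^n\exp\big(-k\log^4S-\beta W/2\big)\ge(\Omega/2)^ne^{-nS^{-c}}.$$

Put $x_j=2b_j/\Omega$, so that $x_j\le C$ and $\sum_{j\le n}\log x_j\ge-nS^{-c}$. Proposition 4(a) with $\ell=\lfloor\sqrt S\rfloor$, together with (2.4), gives $\sum_{j\le n}(x_j-1)\le CnS^{-1/2}$. Finally, $(x-1)^2\le C'(x-1-\log x)$ for $0<x\le C$. Summing over $j$ proves (1.4). ∎

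## 4 The end of the Krylov chain

We now prove Theorem 2. When $n$ is of order $N^2$, we must control almost all frequencies at once.

Let $\mathfrak b(x)=\sqrt{\log(1/x)}$, and let $\rho_x$ be the arcsine law on $I_x=[-2\mathfrak b(x),2\mathfrak b(x)]$. By the Box–Muller formula, $\rho=\int_0^1\rho_x\,dx$ is the centred Gaussian law of variance two. For $u\in I_x$ we have $\int\log|u-u'|\,d\rho_x(u')=\log\mathfrak b(x)$. With $\Lambda(x)=\int_0^x\log\mathfrak b$, it follows that

$$\mathcal E:=\iint\log|u-u'|\,d\rho\,d\rho=2\int_0^1\Lambda(x)\,dx. \tag{4.1}$$

**Lemma 13.** *The empirical law of the $\omega_{ab}/s$ converges weakly to $\rho$ in probability. Moreover, with probability $1-o(1)$, there is a set $\mathcal S$ of $(1-o(1))N^2$ distinct nonzero frequencies with*

$$N^{-4}\sum_{\omega\ne\omega'\in\mathcal S}\log\frac{|\omega-\omega'|}{s}\ge\mathcal E-o(1). \tag{4.2}$$

*Proof.* Tile the torus by boxes with sides between $\ell$ and $2\ell$, where $v=\ell^d$ is of order $S^{1/4}$. Call the $M\le CS/\ell$ couplings not contained in a box free. With high probability $\sum J_P^2\ge cv$ in every box.

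The number of configurations of the boxes is $k=N^2(1-O(e^{-cv}))$. For complex free couplings $z$, let $\omega_i(z)$ be the $N^2$ eigenvalues of $\mathcal L_z$. The symmetric function

$$F(z)=\sum_{|I|=k}\ \prod_{\{i,j\}\subset I}\big(\omega_i(z)-\omega_j(z)\big)^2$$

is a polynomial in $z$.

Write $\langle\cdot\rangle$ for the average over all $i,j$, and put $\Delta=\omega_i(0)-\omega_j(0)$. Under this average, $\Delta$ is a sum of independent centred box contributions, each bounded by $Cv$. Its variance is $4s^2-O(M)$. By the Berry–Esseen theorem, its distribution function is Gaussian up to an error $Cv/\sqrt S$. The same holds for $\omega_i(0)$. With $\eta=\sqrt S\,\ell^{-1/4}$, we get

$$\Gamma:=\langle\log(|\Delta|+\eta)\rangle=\log s+\mathcal E+o(1).$$

*Upper bound on the polydisc.* Kahan's theorem [18] states that, for Hermitian $H_0$ and arbitrary $H_1$, the eigenvalues can be ordered so that

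$$\sum_a|E_a(H_0+H_1)-E_a(H_0)|^2\le2\operatorname{tr}H_1^\dagger H_1.$$

Hence $\langle|\omega_i(z)-\omega_i(0)|^2\rangle\le CM=o(s^2)$. For real $z$, this proves the first assertion of the lemma. For complex $z$, use

$$\log|\Delta(z)|\le\log(|\Delta|+\eta)+|\Delta(z)-\Delta|/\eta.$$

The right side is nonnegative, and $F$ has at most $2^{N^2}$ terms. Thus $N^{-4}\log|F(z)|\le\Gamma+S^{-c}$.

*Lower bound at $z=0$.* All terms of $F(0)$ are nonnegative. Keep the term in which $I$ is the set of configurations. We must show that the contribution of its distinct pairs to $\langle\log(1+\eta/|\Delta|)\rangle$ is $O(S^{-c})$. For pairs with $|\Delta|\ge S^{-3}$, this follows from Berry–Esseen. The remaining pairs are of two kinds.

First suppose that some box contributes at least one in modulus to $\Delta$. Multiply the couplings of each box by an independent factor uniform in $[1,1+S^{-2}]$. This changes their joint law by $O(1/S)$ in total variation. Whenever the unscaled contribution of a box is at least $1/2$ in modulus, $\Delta$ has conditional density at most $2S^2$. Under the modified law, these pairs therefore contribute $O(S^{-1}\log S)$ in expectation. Under the original law, they contribute at most $S^{-1/2}$ with probability $1-o(1)$.

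Otherwise every box contributes less than one in modulus. A box contribution has second moment at least $cv$ and is bounded by $Cv$. So its modulus is at least one for a fraction at least $c/v$ of all pairs. The pairs of this second kind thus form a fraction at most $e^{-cS/v^2}$. By Lemma 10, used as in Step 1 of Proposition 12, each has $\log(1/|\Delta|)\le e^{Cv}$. Their contribution is negligible, since $v=o(S/v^2)$.

We have shown that $N^{-4}\log F(0)\ge\Gamma-S^{-c}$. Lemma 6, with $\sigma=2N^4S^{-c}$ and $u=\log^2S$, gives $N^{-4}\log F(J)\ge\Gamma-o(1)$. The largest term of $F(J)$ supplies $\mathcal S$. It contains at most one zero frequency, and removing that preserves (4.2). ∎

*Proof of Theorem 2.* Take any sequence of realizations satisfying the conclusions of Lemma 13, and of Lemma 10 for the whole torus. Put

$$\mathfrak b_N(x)=b_{\lceil xN^2\rceil}/s,\qquad\Lambda_N(x)=N^{-2}\sum_{j\le xN^2}\log(b_j/s).$$

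Since $2\sum b_j^2=\operatorname{tr}\mathsf L^2\le\sum\omega_{ab}^2=2N^2s^2$, we have

$$\|\mathfrak b_N\|_{L^2(0,1)}\le1=\|\mathfrak b\|_{L^2(0,1)}. \tag{4.3}$$

In particular $\Lambda_N\le1$.

By (3.7) and (2.1), the product of the masses of the atoms in $\mathcal S$ is at least $e^{-CN^3S^3}=e^{-o(N^4)}$. Heine's formula, (4.1) and (4.2) therefore give

$$\int_0^{|\mathcal S|/N^2}\Lambda_N(x)\,dx\ge\int_0^1\Lambda(x)\,dx-o(1). \tag{4.4}$$

For an upper bound, fix $0<x<1$. The measure $\int_0^x\rho_{x'}dx'$ has mass $x$ and agrees with $\rho$ outside $I_x$. Its logarithmic potential on $I_x$ equals $\Lambda(x)$. Take a monic polynomial in $\omega/s$ of degree $\lfloor xN^2\rfloor$ that vanishes at all scaled frequencies outside $I_x$, with multiplicity. Distribute its remaining zeros in $I_x$ according to this measure.

The zero counting measures, divided by $N^2$, converge weakly to this measure and have bounded second moments. By upper semicontinuity of the logarithmic kernel, the polynomial is at most $e^{N^2(\Lambda(x)+o(1))}$ in modulus on $I_x$. The extremal property of $b_1\cdots b_n$ now gives $\limsup\Lambda_N(x)\le\Lambda(x)$.

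Together with (4.4), this implies $\Lambda_N\to\Lambda$ in $L^1(0,x)$ for every $x<1$. By (4.3), $\Lambda_N(x')-\Lambda_N(x)\le\sqrt{x'-x}+o(1)$ for $x'>x$. So the convergence also holds pointwise on $(0,1)$.

Let $\mathfrak b_*$ be a weak $L^2$ limit point of $\mathfrak b_N$. By Jensen's inequality, its mean on each compact subinterval of $(0,1)$ is at least the geometric mean of $\mathfrak b$ there. Thus $\mathfrak b_*\ge\mathfrak b$ almost everywhere. By (4.3), $\mathfrak b_*=\mathfrak b$ and the convergence is in norm. This proves (1.5). ∎

## 5 Comparing the speed with RMT

### 5.1 The random matrix speed

In the large $N$ GUE, the spectral measure is the convolution of two semicircle laws [1]. It has a positive density on $(-W,W)$, and its second moment is $W^2/8$. Rakhmanov's theorem [19] states that a measure on $[-W,W]$ with almost everywhere positive density has $b_n\to W/2$. Also, $\varphi_n(t)\to0$ for each fixed $n$, by the Riemann–Lebesgue lemma.

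Let $\hat n$ be the position on the Krylov chain, and put $\mathsf V=i[\hat n,\mathsf L]$. Then $\mathsf V^2+\mathsf L^2=2\operatorname{diag}(b_n^2+b_{n+1}^2)$, and the expectation of $\mathsf L^2$ is conserved. Hence

$$\dot{\mathcal K}(t)^2\le\langle\mathsf V^2\rangle_t\longrightarrow W^2-\frac{W^2}{8}.$$

This proves the last assertion of Theorem 3. In RMT, a fixed fraction of the spectral weight lies at frequencies comparable to $W$, and that part moves more slowly. In a local system, almost all the weight lies at frequencies much smaller than $W$.

### 5.2 The Ising speed

By the Borel–Cantelli lemma, Proposition 12 holds almost surely for all large $L$. Proposition 4(b) gives the upper bound in Theorem 3.

For the lower bound, it suffices to treat $S^{4\epsilon}\le t\le L^{1-\epsilon}$. Fix $0<\eta<1/2$, and put $n=\lfloor(1-2\eta)Wt\rfloor$. Let $p$ be any polynomial of degree at most $n$ with $\|p\|_{L^2(\mu)}=1$. We will show that, along any sequence of such $t$ and $p$,

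$$\int p(\omega)e^{it\omega}d\mu\longrightarrow0. \tag{5.1}$$

This gives $\sum_{j\le n}|\varphi_j(t)|^2\to0$, and so $\mathcal K(t)\ge(1-o(1))n$, as required.

*Step 1: growth of $p$.* Define

$$\psi(z)=t\log^5S\ \operatorname{Re}\big(R+|\operatorname{Im}z|+i\operatorname{Re}z\big)^{1-\alpha/2}.$$

This function is harmonic off the real axis and increases with $|\omega|$ on it. It is comparable to $t\log^5S\,(R+|z|)^{1-\alpha/2}$. By the choice of $R$,

$$|\nabla\psi|\le t\log^{-5}S,\qquad\psi(z)\le t\,(R+|z|)\log^{-5}S.$$

Let $A$ be the maximum of $\log|p|-\psi$ on $[-W,W]$, attained at $y$. Bernstein's inequality shows that

$$\log|p(z)|\le A+ng_W(z)+\psi(z) \tag{5.2}$$

on the real axis. The maximum principle in each half-plane extends this to all $z$.

Put $U=R+|y|$ and $r=U^{1-\alpha}$, and let $|z-y|\le4r$. If $|y|\le W/2$, then $ng_W(z)\le Ctr$. Otherwise $ng_W(z)\le Ct\sqrt{rW}$ and $U\ge W/2$. In both cases, (5.2) gives the premise of (3.2) with $k=\lceil CtU^{1-\alpha/2}\rceil$.

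This $k$ is in the range of Proposition 12(ii). So $\log|p(y)|\le k\log^4S\le\psi(y)$, which means that $A\le0$.

We have $g_W(z)\le|z|/W$ everywhere, and $g_W(z)\le(1+o(1))|\operatorname{Im}z|/W$ for $|z|\le R$. Therefore

$$|p(z)|\le e^{2t(R+|z|)}\ \ (z\in\mathbb C),\qquad\log|p(z)|\le(1-\eta)t|\operatorname{Im}z|+o(tR)\ \ (|z|\le R). \tag{5.3}$$

*Step 2: passage to infinite volume.* By the Lieb–Robinson bound [20], the finite- and infinite-volume autocorrelation functions differ by at most $e^{-cL}$ at times $|\tau|\le cL$.

Let $\chi$ be the indicator of $[-R,R]$ convolved with a Gaussian density of variance $1/t$. Let $G(z)$ be either $p(z)\overline{p(\bar z)}\chi(z)$ or $p(z)e^{itz}\chi(z)$. By (5.3) and the Gaussian decay of $\chi$, the integral of $|G|$ on each horizontal line with $|\operatorname{Im}z|\le1$ is at most $e^{CtR}$. Its Fourier transform is thus bounded by $e^{CtR-|\tau|}$. Since $tR=o(L)$,

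$$\int G\,d\mu-\int G\,d\mu_\infty\longrightarrow0.$$

The first choice of $G$ gives $\int|p|^2\chi\Phi\le2$. As $\chi\ge1/3$ on $[-R,R]$, it follows that

$$\int_{-R}^R|p|^2\Phi\,d\omega\le6. \tag{5.4}$$

The second moment of $\mu$ is bounded, so $\int(1-\chi)^2d\mu\to0$. By Cauchy–Schwarz and the second choice of $G$, (5.1) reduces to

$$\int Q\,\chi\,\Phi\,d\omega\to0,\qquad Q(z)=p(z)e^{itz}. \tag{5.5}$$

*Step 3: decay in the upper half-plane.* Fix $D>0$. Let $z$ lie in the triangle with vertices $-D$, $D$ and $iD$. We bound the subharmonic function $\log|p(z)|-(1-\eta)t\operatorname{Im}z$ by its boundary values on the upper half-disc of radius $R$.

The arc has harmonic measure at most $C\operatorname{Im}z/R$. By (5.3), it contributes at most $o(t)\operatorname{Im}z$. On the diameter, harmonic measure has density at most $1/\operatorname{Im}z$. By (1.6) and (5.4), $\int_{-R}^R|p|^2\le e^{CR^\kappa}$. Jensen's inequality on the diameter then gives

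$$|Q(z)|\le\Big(1+\frac1{\operatorname{Im}z}\Big)\exp\big(CR^\kappa-\tfrac12\eta t\operatorname{Im}z\big).$$

Consider the test functions $\phi_j(z)=z^j\exp\big(-1/(D^2-z^2)\big)$. They are analytic inside the triangle and continuous on its closure. On the two upper sides they are $O(e^{-c/\operatorname{Im}z})$. Moving the contour to those sides gives

$$\Big|\int_{-D}^DQ\,\phi_j\,d\omega\Big|\le C_j\exp\big(CR^\kappa-c\sqrt t\big)\longrightarrow0,$$

because $R$ is a power of $\log S$.

The $\phi_j$ span a dense subspace of $L^2[-D,D]$. By (1.6) and (5.4), $Q$ is bounded in that space. Hence $Q\to0$ weakly there. Since $\chi\to1$ uniformly on $[-D,D]$, the part of (5.5) on $\{|\omega|\le D,\ \Phi\le D\}$ tends to zero.

By Cauchy–Schwarz, the remaining part is at most $\big(2\mu_\infty\{|\omega|>D\text{ or }\Phi>D\}\big)^{1/2}$. Letting $D\to\infty$ proves (5.5), and with it Theorem 3. ∎

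## 6 Conclusions

For the local Hamiltonians (1.1), arbitrarily weak disorder is enough to determine the Lanczos coefficients in mean square over exponentially long ranges. They attain the random matrix plateau $W/2$ and then follow the thermodynamic curve $\Omega(n)/2$. On the scale of the whole chain, they follow $s\sqrt{\log(N^2/n)}$. These results hold for strong disorder as well as weak, and at every fixed temperature. Within this class of models, the mean shape of the plateau and descent therefore gives no information beyond the density of states.

The speed also depends on where the spectral weight lies. Under (1.6), the Ising model has the same plateau as RMT but a strictly larger speed in the window of Theorem 3. At exponentially long times, Proposition 4(b) bounds the average speed by $(1+o(1))\Omega(t)$.

Several questions remain open. Our estimates do not control individual coefficients. They do not cover the range between the two scalings, where $\log(N^2/n)$ diverges but is $o(S)$. The method varies couplings independently, so it does not apply to exactly translation-invariant Hamiltonians. Finally, we have not proved (1.6), nor any lower bound on $\mathcal K(t)$ at exponentially long times.
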